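\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Rad}{\mathcal{R}}

\title{A Counting Proof of Size-Independent Generalization Bounds\\ for Deep Operator Nets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
DeepONets learn solution operators of differential equations through the inner product of two neural nets. Gopalani, Karmakar, Kumar and Mukherjee bounded the Rademacher complexity of a class of these models independently of width, and deduced a size-independent generalization bound for the Huber loss. We give a short proof of their complexity bound, for the same class and with the same constant, that uses no contraction inequality. We count the sign vectors that the class can fit, and show that each layer at most doubles the count. The same count handles the Huber loss, and it gives a tail inequality stronger than the original bound. We also show that the data-averaged bounds need a joint moment condition on the two inputs, which the original proof uses implicitly.
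\end{abstract}

\section{Introduction}

Operator learning aims to solve a whole family of differential equations with a single trained model. A standard architecture for this task is the DeepONet \cite{lu}, which goes back to \cite{chen}. A \emph{branch} net reads a discretized input function, a \emph{trunk} net reads a point of the domain, and the inner product of their outputs predicts the solution at that point. These nets are often wide, so one wants out-of-sample guarantees that depend on the norms of the weights and not on their number. Gopalani et al.\ \cite{gkkm} obtained such a guarantee by bounding the Rademacher complexity. The purpose of this work is to give a simpler proof of their theorem.

\paragraph{Motivation for Counting Sign Vectors}
Rademacher complexity averages, over all sign vectors, the best correlation that a class achieves with the signs. We instead fix a level and count the sign vectors for which this correlation exceeds the level. This count is easy to follow through a network. It is unchanged by convex hulls, it is subadditive under unions, and it does not increase under coordinatewise absolute values. For the DeepONets of \cite{gkkm}, these three operations are all that a layer does.

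\subsection{Overview of the Main Results}\label{sec:overview}

\begin{theorem*}[Informal Statement of Theorem~\ref{thm:rad}]
Take DeepONets of depth $n$ with absolute value activations, and let $\C$ be the product of the layerwise weight bounds of \cite{gkkm}. On any sample, they fit at most $2^{n-1}$ times as many sign vectors at level $\C s$ as the maps $(x,y)\mapsto (v^\top x)(w^\top y)$, with unit vectors $v,w$, fit at level $s$. Hence their empirical Rademacher complexity is at most
\[
\frac{2^{n-1}\C}{m}\Big(\sum_{i=1}^m\|x_i\|^2\|y_i\|^2\Big)^{1/2}.
\]
\end{theorem*}

\begin{theorem*}[Informal Statement of Theorem~\ref{thm:gen}]
For the Huber loss with parameter $2^{-(n-1)}$, the expected worst-case generalization gap of this class is at most $2\C\,(\E[\|x\|^2\|y\|^2]/m)^{1/2}$.
\end{theorem*}

The formal version of the first result covers all activations allowed in \cite[Theorem 4.1]{gkkm}, and the empirical bound is proved under exactly the hypotheses made there. The data-averaged bounds need one correction. They are stated in \cite{gkkm} under separate bounds on $\E\|x\|^2$ and $\E\|y\|^2$, but the proof multiplies these to bound $\E[\|x\|^2\|y\|^2]$. That step is valid for independent inputs. We assume the joint bound directly, and show in Appendix~\ref{app:moment} that both averaged bounds can fail under the separate bounds alone.

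\section{Related Works}

For ordinary nets, width-independent bounds are usually proved by removing one layer at a time with the Ledoux--Talagrand contraction inequality \cite{lt,bm}. Neyshabur, Tomioka and Srebro \cite{nts} did this under Frobenius norm constraints, losing a factor $2$ per layer. Golowich, Rakhlin and Shamir \cite{grs} reduced the total loss to the square root of the depth by contracting inside an exponential moment, and Sellke \cite{sellke} refined their bound. Shamir \cite{shamir} recently used random compression to improve the dependence on the Frobenius norms, at a slower rate in the sample size. For DeepONets, the earlier generalization bound of \cite{lmk} depends on the number of parameters.

We borrow two ideas. The first is to describe a deep class by alternately applying the activation and taking a symmetric convex hull. This is how Barron and Klusowski \cite{bk} treat ordinary nets; see also Nakhleh and Nowak \cite{nn}. The second is compression on the discrete cube, as in Frankl's proof of the Sauer--Shelah lemma \cite{frankl}. We claim no novelty for the resulting counting inequality, Lemma~\ref{lem:fold}. It is a case of the reverse Sauer inequality (see \cite{br} and Appendix~\ref{app:fold}), and its integrated form is the absolute value case of the comparison theorem of \cite{lt}. Our contribution is to reduce both theorems of \cite{gkkm} to this one elementary fact.

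\subsection{Comparison to \cite{gkkm}}

The only earlier proof of the DeepONet bound that we know is the original one. It uses a contraction lemma for products of two function classes, a lemma that removes an absolute value from an expected supremum, and two separate peeling propositions. One proposition treats the four outermost matrices and the other treats the inner layers, each with its own classes of sub-networks. The generalization bound then invokes a second contraction lemma, for Lipschitz losses.

We keep the normalization of rows, an induction on depth, and the final second moment computation. The rest simplifies as follows.

\emph{Firstly,} the hypothesis on the activations can be solved exactly. It forces $\sigma_1(\alpha)\sigma_2(\beta)$ to be a multiple of $\alpha\beta$ or of $|\alpha\beta|$. So no inequality for products or for general Lipschitz maps is needed.

\emph{Secondly,} for the absolute value a two-case count replaces contraction, and the factor $2$ per layer is a union bound. No expected supremum is manipulated during the induction.

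\emph{Thirdly,} a single algebraic identity treats the inner layers and the output layer, in place of the two peeling propositions.

\emph{Lastly,} the Huber loss is an integral of shifted absolute values, so the second contraction lemma is not needed either.

The first observation also shows that these DeepONets are ordinary nets with input $x\otimes y$ and Kronecker product weights. One could therefore continue by adapting \cite{nts,grs,bk}, but that route again rests on the contraction inequality. Our proofs of Theorems~\ref{thm:rad} and~\ref{thm:gen} use no cited result.

\paragraph{Notation}
We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, and $\|\cdot\|_F$ for the Frobenius norm. Scalar functions act on vectors coordinatewise and on sets of vectors elementwise. In particular $|K|=\{(|u_1|,\dots,|u_m|):u\in K\}$ for $K\subseteq\R^m$. In probabilities and expectations, $\epsilon$ is uniform on $\{\pm1\}^m$.

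\section{The Mathematical Setup}

\begin{definition}[DeepONet]
Let $n\ge2$. Given a branch input $x\in\R^{d_1}$, a trunk input $y\in\R^{d_2}$, and matrices $B_1,\dots,B_n$, $T_1,\dots,T_n$ of compatible sizes, put
\[
b^0=x,\qquad t^0=y,\qquad b^k=\sigma_1(B_kb^{k-1}),\qquad t^k=\sigma_2(T_kt^{k-1})\qquad(1\le k\le n-1).
\]
The DeepONet with these weights is
\[
F(x,y)=\langle B_nb^{n-1},T_nt^{n-1}\rangle=(b^{n-1})^\top B_n^\top T_n\,t^{n-1}.
\]
\end{definition}

\begin{assumption}\label{asm}
The activations satisfy $\sigma_1(\lambda\alpha)=\lambda\sigma_1(\alpha)$ and $\sigma_2(\lambda\alpha)=\lambda\sigma_2(\alpha)$ for $\lambda\ge0$, and there is $L>0$ such that
\begin{equation}\label{eq:asm}
|\sigma_1(\alpha)\sigma_2(\beta)-\sigma_1(\alpha')\sigma_2(\beta')|\le L\,|\alpha\beta-\alpha'\beta'|
\qquad\text{for all }\alpha,\beta,\alpha',\beta'\in\R.
\end{equation}
\end{assumption}

In \cite{gkkm} the four numbers in \eqref{eq:asm} are written as values of arbitrary real functions, which is the same condition. The choice $\sigma_1=\sigma_2=|\cdot|$ satisfies it with $L=1$.

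\begin{definition}[The Constrained Class]\label{def:class}
Let $B_{k,j}$ and $T_{k,l}$ denote the rows of $B_k$ and $T_k$, viewed as column vectors. For a matrix $A$ indexed by pairs of these rows, set
\[
\|A\|_{(k)}=\sum_{j,l}|A_{jl}|\,\|B_{k,j}\|\,\|T_{k,l}\|.
\]
Fix $C_1,\dots,C_{n-1}>0$ and put $\C=C_1\cdots C_{n-1}$. We let $\F$ be any nonempty class of depth $n$ DeepONets with activations $\sigma_1,\sigma_2$, of any widths, whose members satisfy
\[
\|B_n^\top T_n\|_{(n-1)}\le C_{n-1},\qquad
\|vw^\top\|_{(k)}\le C_k\quad\text{for $1\le k\le n-2$ and all unit vectors $v,w$.}
\]
\end{definition}

These are the constraints of \cite[Theorem 4.1]{gkkm}, where $C_{n-1}$ is called $\C_{n,n-1}$ and $C_{n-j}$ is called $\C_{-j,-j}$ for $2\le j\le n-1$. Thus $\C=\C_{n,n-1}\prod_{j=2}^{n-1}\C_{-j,-j}$.

\begin{definition}[Rademacher Complexity]
For a sample $(x_i,y_i)_{i=1}^m$, let
\[
S=\sup_{F\in\F}\sum_{i=1}^m\epsilon_iF(x_i,y_i).
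\]
The empirical Rademacher complexity of $\F$ is $\hat\Rad_m=\frac1m\E_\epsilon S$. The average Rademacher complexity $\Rad_m$ is the expectation of $\hat\Rad_m$ over an i.i.d.\ sample.
\end{definition}

By continuity, suprema over $\F$ can be restricted to a countable dense set of weights, so they are measurable.

\begin{definition}[Huber Loss]
For $\delta>0$, let $\ell_\delta(r)=r^2/2$ if $|r|\le\delta$, and $\ell_\delta(r)=\delta|r|-\delta^2/2$ otherwise.
\end{definition}

\section{Results}

\subsection{First Main Result: Rademacher Complexity from a Tail Comparison}

\begin{theorem}\label{thm:rad}
Let Assumption~\ref{asm} hold and let $\F$ be as in Definition~\ref{def:class}. Fix a sample, and put $Z=\sum_i\epsilon_ix_iy_i^\top$ and $V=\sum_i\|x_i\|^2\|y_i\|^2$. Then for every $s\in\R$,
\begin{equation}\label{eq:tail}
\Prob_\epsilon\big(S>L^{n-1}\C\,s\big)\le2^{n-1}\,\Prob_\epsilon\big(\|Z\|>s\big).
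\end{equation}
Consequently,
\begin{equation}\label{eq:emp}
\hat\Rad_m\le\frac{(2L)^{n-1}\C}{m}\sqrt V.
\end{equation}
If the sample is i.i.d.\ from a distribution with
\begin{equation}\label{eq:moment}
\E\big[\|x\|^2\|y\|^2\big]\le M_B^2M_T^2,
\end{equation}
then
\begin{equation}\label{eq:avg}
\Rad_m\le\frac{(2L)^{n-1}\C}{\sqrt m}\,M_BM_T.
\end{equation}
\end{theorem}

The bounds \eqref{eq:emp} and \eqref{eq:avg} are the two conclusions of \cite[Theorem 4.1]{gkkm}. Condition \eqref{eq:moment} follows from $\E\|x\|^2\le M_B^2$ and $\E\|y\|^2\le M_T^2$ when $x$ and $y$ are independent, and also when one of these two bounds holds almost surely.

\subsection{Second Main Result: Generalization Error for the Huber Loss}

Let $\mathcal G$ be the operator to be learned. A data point consists of an input function $f$ and a location $y$. It determines the discretization $x$ of $f$ and the label $g=\mathcal G(f)(y)$. We use nothing about $\mathcal G$ except $\E|g|<\infty$, which is needed for the risks to be finite.

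\begin{theorem}\label{thm:gen}
Let $\sigma_1=\sigma_2=|\cdot|$, let $\F$ be as in Definition~\ref{def:class}, and let $(x_i,y_i,g_i)_{i=1}^m$ be i.i.d.\ copies of $(x,y,g)$ satisfying \eqref{eq:moment}. For $\delta=2^{-(n-1)}$,
\[
\E\sup_{F\in\F}\Big[\frac1m\sum_{i=1}^m\ell_\delta\big(g_i-F(x_i,y_i)\big)-\E\,\ell_\delta\big(g-F(x,y)\big)\Big]
\le\frac{2\,\C}{\sqrt m}\,M_BM_T.
\]
\end{theorem}

This is the bound of \cite[Theorem 4.2]{gkkm}. Both theorems are proved in Section~\ref{sec:methods}.

\subsection{A By-Product: Milder Dependence on Depth}

In \eqref{eq:tail} the factor $2^{n-1}$ multiplies a probability that decays quickly in $s$. The exponential moment calculation of \cite{grs} can therefore be applied to \eqref{eq:tail} directly, without returning to the network.

\begin{corollary}\label{cor:depth}
In the setting of Theorem~\ref{thm:rad},
\[
\hat\Rad_m\le\Big(1+\sqrt{2(n-1)\ln2}\Big)\frac{L^{n-1}\C}{m}\sqrt V.
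\]
\end{corollary}

This improves \eqref{eq:emp} for every $n\ge3$. It is proved in Appendix~\ref{app:depth} and is not used for the main results.

\section{Discussion}

The proof is short because Assumption~\ref{asm} is rigid: the absolute value is the only nonlinearity that it really admits. In particular it excludes ReLU activations, both here and in \cite[Theorem 4.1]{gkkm}. Our counting inequality also fails for the ReLU. The vector $(-1,1)$ has inner product greater than $1/2$ with one sign vector, while its image $(0,1)$ has this property for two.

The factor $2^{n-1}$ in \eqref{eq:tail} comes entirely from taking, at each layer, the union of a set with its negative. It would be interesting to know whether this loss can really recur at every layer, or whether \eqref{eq:emp} holds with an absolute constant in place of $2^{n-1}$.

\section{Methods}\label{sec:methods}

\paragraph{Outline of the Proof}
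We build a sequence of subsets of $\R^m$ that does not depend on the weights or the widths. We then \textbf{(a)} count the sign vectors that these sets fit, \textbf{(b)} check that a multiple of the last set contains the outputs of every net in $\F$, and \textbf{(c)} integrate over the level. Two lemmas are needed. Their proofs take a few lines each and are given in Appendices~\ref{app:act} and~\ref{app:fold}.

\begin{lemma}[The Admissible Activations]\label{lem:act}
Under Assumption~\ref{asm}, we have $\sigma_1(\alpha)\sigma_2(\beta)=c\,\rho(\alpha\beta)$ for all $\alpha,\beta\in\R$, where $|c|\le L$ and $\rho$ is either the identity or the absolute value.
\end{lemma}

\begin{definition}[Fitted Sign Vectors]
A set $K\subseteq\R^m$ \emph{fits} $\epsilon\in\{\pm1\}^m$ at level $s$ if $\langle\epsilon,u\rangle>s$ for some $u\in K$. Let $N_s(K)$ be the number of sign vectors that $K$ fits at level $s$.
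\end{definition}

\begin{lemma}[Counting Lemma]\label{lem:fold}
For every $K\subseteq\R^m$ and $s\in\R$, we have $N_s(|K|)\le N_s(K)$.
\end{lemma}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:rad}}]
Take $c$ and $\rho$ from Lemma~\ref{lem:act}, and define
\[
K_0=\big\{\big((v^\top x_i)(w^\top y_i)\big)_{i=1}^m:\|v\|=\|w\|=1\big\},\qquad
K_k=\operatorname{conv}\big(\rho(K_{k-1})\cup-\rho(K_{k-1})\big).
\]

\textbf{(a) Each layer at most doubles the count.}
A set and its convex hull fit the same sign vectors, and $-K$ fits $\epsilon$ exactly when $K$ fits $-\epsilon$. Together with Lemma~\ref{lem:fold}, this gives
\[
N_s(K_k)\le2N_s(\rho(K_{k-1}))\le2N_s(K_{k-1}).
\]
Since $\sup_{u\in K_0}\langle\epsilon,u\rangle=\sup_{v,w}v^\top Zw=\|Z\|$, we obtain
\begin{equation}\label{eq:count}
2^{-m}N_s(K_{n-1})\le2^{n-1}\,\Prob_\epsilon(\|Z\|>s).
\end{equation}

\textbf{(b) The outputs lie in a multiple of $K_{n-1}$.}
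Fix $F\in\F$, and let $b_i^k,t_i^k$ be its hidden vectors on the input $(x_i,y_i)$. Put $\Lambda_k=L^kC_1\cdots C_k$, with $\Lambda_0=1$. We show by induction that, for $0\le k\le n-2$,
\begin{equation}\label{eq:ind}
\big((v^\top b_i^k)(w^\top t_i^k)\big)_{i=1}^m\in\Lambda_kK_k\qquad\text{for all unit vectors }v,w.
\end{equation}
For $k=0$ this is the definition of $K_0$. Let $1\le k\le n-1$ and assume \eqref{eq:ind} for $k-1$. Write $B_{k,j}=\|B_{k,j}\|v_j$ and $T_{k,l}=\|T_{k,l}\|w_l$ with unit vectors $v_j,w_l$. By Lemma~\ref{lem:act}, for any matrix $A$,
\[
(b_i^k)^\top A\,t_i^k=\sum_{j,l}c\,A_{jl}\|B_{k,j}\|\|T_{k,l}\|\;\rho\big((v_j^\top b_i^{k-1})(w_l^\top t_i^{k-1})\big).
\]
As a vector indexed by $i$, this is a linear combination of elements of $\Lambda_{k-1}\rho(K_{k-1})$, and the absolute values of its coefficients sum to at most $L\|A\|_{(k)}$. Since $K_k$ is convex and symmetric, the vector lies in $\Lambda_kK_k$ whenever $\|A\|_{(k)}\le C_k$. For $k\le n-2$, the choice $A=vw^\top$ gives \eqref{eq:ind}. For $k=n-1$, the choice $A=B_n^\top T_n$ gives
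\[
\big(F(x_i,y_i)\big)_{i=1}^m\in L^{n-1}\C\,K_{n-1}.
\]
So $S>L^{n-1}\C s$ implies that $K_{n-1}$ fits $\epsilon$ at level $s$, and \eqref{eq:tail} follows from \eqref{eq:count}.

\textbf{(c) Integration.}
Integrating \eqref{eq:tail} over $s>0$ gives
\[
m\hat\Rad_m\le\E_\epsilon\max(S,0)\le(2L)^{n-1}\C\;\E_\epsilon\|Z\|.
\]
The signs are orthonormal, so $(\E_\epsilon\|Z\|)^2\le\E_\epsilon\|Z\|_F^2=V$. This proves \eqref{eq:emp}. Under \eqref{eq:moment} we have $\E\sqrt V\le\sqrt{\E V}\le\sqrt m\,M_BM_T$, which proves \eqref{eq:avg}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:gen}}]
For a bounded nonempty $K\subseteq\R^m$, put $W(K)=\E_\epsilon\sup_{u\in K}\langle\epsilon,u\rangle$. Translating or negating $K$ does not change $W(K)$. Lemma~\ref{lem:fold} says that the supremum over $|K|$ is stochastically dominated by the supremum over $K$, so $W(|K|)\le W(K)$. Direct integration in the cases $|r|\le\delta$ and $|r|>\delta$ shows that
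\[
\ell_\delta(r)=\frac12\int_{-\delta}^{\delta}|r-\tau|\,d\tau-\frac{\delta^2}{2}.
\]
Fix the sample and let $U=\{(g_i-F(x_i,y_i))_{i=1}^m:F\in\F\}$. This set is bounded by step (b) above, and $W(U)=m\hat\Rad_m$. Moving the supremum inside the integral, with $\mathbf 1=(1,\dots,1)$, we get
\begin{equation}\label{eq:huber}
W(\ell_\delta(U))\le\frac12\int_{-\delta}^{\delta}W(|U-\tau\mathbf 1|)\,d\tau\le\delta\,W(U)=\delta m\hat\Rad_m.
\end{equation}
It remains to apply the usual symmetrization. Let $h_i(F)=\ell_\delta(g_i-F(x_i,y_i))$, and let $h_i'(F)$ be the same quantity for an independent copy of the sample. By Jensen's inequality, the expected gap is at most
\[
\frac1m\E\sup_F\sum_i\big(h_i(F)-h_i'(F)\big)
=\frac1m\E\sup_F\sum_i\epsilon_i\big(h_i(F)-h_i'(F)\big)
\le\frac2m\E\,W(\ell_\delta(U)).
\]
The equality holds because exchanging a data point with its copy preserves the joint distribution. By \eqref{eq:huber}, the right side is at most $2\delta\Rad_m$. Now use \eqref{eq:avg} with $L=1$ and $\delta=2^{-(n-1)}$.
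\end{proof}

\appendix
\section*{Appendix}

\section{Proof of Lemma~\ref{lem:act}}\label{app:act}

\begin{proof}
Taking $(\alpha',\beta')=(\alpha\beta,1)$ in \eqref{eq:asm} gives $\sigma_1(\alpha)\sigma_2(\beta)=\psi(\alpha\beta)$, where $\psi(r)=\sigma_1(r)\sigma_2(1)$. Pairing the factors of $\sigma_1(1)\sigma_1(-1)\sigma_2(1)\sigma_2(-1)$ in two ways gives $\psi(1)^2=\psi(-1)^2$. Put $c=\psi(1)$. Since $\psi$ is positively homogeneous, it equals $c|r|$ if $\psi(-1)=c$, and $cr$ if $\psi(-1)=-c$. Finally, $|c|=|\psi(1)-\psi(0)|\le L$ by \eqref{eq:asm}.
\end{proof}

\section{Proof of Lemma~\ref{lem:fold}}\label{app:fold}

\begin{proof}
Absolute values can be taken one coordinate at a time, so it suffices to show $N_s(K')\le N_s(K)$ for $K'=\{(|u_1|,u_2,\dots,u_m):u\in K\}$. Fix $\epsilon_2,\dots,\epsilon_m$, put $r(u)=\sum_{i\ge2}\epsilon_iu_i$, and consider the two sign vectors $(\pm1,\epsilon_2,\dots,\epsilon_m)$.
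\begin{itemize}
\item If $K'$ fits both, then $r(u)-|u_1|>s$ for some $u\in K$, so $K$ fits both.
\item If $K'$ fits just one, then $r(u)+|u_1|>s$ for some $u\in K$, so $K$ fits at least one.
\end{itemize}
Summing over $\epsilon_2,\dots,\epsilon_m$ proves the lemma.
\end{proof}

For attribution, we note the link to the reverse Sauer inequality \cite{br}. That inequality says that a family of sign vectors has at least as many members as there are sets $I$ for which the family contains a subcube with free coordinates $I$. If $u\in K$ and $\langle\epsilon,|u|\rangle>s$, then $K$ fits every sign vector that agrees with the signs of $u$ outside $I=\{i:\epsilon_i=-1\}$. Distinct $\epsilon$ give distinct sets $I$, so the lemma is a special case.

\section{Proof of Corollary~\ref{cor:depth}}\label{app:depth}

\begin{proof}
We use the bounded differences inequality in the following form \cite[proof of Theorem 6.2]{blm}. If $Y$ is a function of independent variables, and changing the $i$-th variable changes $Y$ by at most $a_i$, then $\E e^{\lambda(Y-\E Y)}\le\exp(\lambda^2\sum_ia_i^2/8)$ for $\lambda>0$. For $Y=\|Z\|$ we may take $a_i=2\|x_i\|\|y_i\|$.

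Let $X=S/(L^{n-1}\C)$. Multiplying \eqref{eq:tail} by $\lambda e^{\lambda s}$ and integrating over $s\in\R$ gives the middle inequality in
\[
e^{\lambda\E X}\le\E e^{\lambda X}\le2^{n-1}\E e^{\lambda\|Z\|}\le2^{n-1}e^{\lambda\sqrt V+\lambda^2V/2}.
\]
Hence $\E X\le\sqrt V+(n-1)(\ln2)/\lambda+\lambda V/2$. The infimum of the right side over $\lambda>0$ is $\big(1+\sqrt{2(n-1)\ln2}\big)\sqrt V$.
\end{proof}

\section{Separate Second Moment Bounds Do Not Suffice}\label{app:moment}

Fix $n$, take $\sigma_1=\sigma_2=|\cdot|$, let all dimensions equal $1$, and let all weights range over $[-1,1]$. Then $\F=\{(x,y)\mapsto a|xy|:|a|\le1\}$, and we may take $L=\C=1$. For $m\ge2$, let $x=y=\sqrt m$ with probability $1/m$, and $x=y=0$ otherwise. Here $x$ is the value of a constant input function at a single sensor. We have $\E x^2=\E y^2=1$. Let $J$ be the number of nonzero points in a sample of size $m$.

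We always have $\hat\Rad_m\ge0$, and $\hat\Rad_m=1$ when $J=1$. Therefore
\[
\Rad_m\ge\Prob(J=1)=(1-1/m)^{m-1}\ge1/e.
\]
For large $m$ this exceeds $2^{n-1}/\sqrt m$, which is the right side of \eqref{eq:avg} with $M_B=M_T=1$.

Next take $\mathcal G=0$ and $\delta=2^{-(n-1)}$. The choices $a=0$ and $a=1$ show that the worst-case gap is at least $\frac1m\ell_\delta(m)\max(J-1,0)$. Since $\E J=1$, we have $\E\max(J-1,0)=\Prob(J=0)\ge1/4$. Also $\ell_\delta(m)\ge\delta m/2$. The expected gap is thus at least $\delta/8$, which exceeds $2/\sqrt m$ for large $m$. So \eqref{eq:moment} cannot be replaced by the two separate bounds in either theorem.

\end{document}
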